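# Risk-averse variational equilibria with a continuum of scenarios: universality and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract** We study generalized Nash games whose risk-averse agents take here-and-now and wait-and-see decisions, the latter being tied by shared constraints. With finitely many scenarios and compact convex feasible sets, such games have variational equilibria, which can be approximated by smoothing. We determine what can happen when the scenarios form a continuum and the agents use a spectral risk measure with strictly increasing spectrum. This class contains the mean-Gini measures and coherent measures arbitrarily close to the average value-at-risk, although not the average value-at-risk itself. We construct one game, with quadratic costs, polyhedral constraints, uniform uncertainty and one real parameter, in which the set of equilibrium investments of an agent runs through all analytic subsets of $[0,1]$ as the parameter varies. Conversely, such sets of investments are always analytic. For rational data, deciding whether a variational equilibrium exists is $\Sigma^1_1$-hard. It is $\Sigma^1_1$-complete for mean-Gini measures with a rational risk-aversion parameter. There is also a game with rational data in which the equilibrium investment of an agent is unique, but is not the limit of any computable sequence.

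**Keywords** stochastic equilibrium · spectral risk measure · generalized Nash game · variational inequality · analytic set · undecidability

**Mathematics Subject Classification (2020)** 90C33 · 90C15 · 91A68 · 03D35 · 03E15

## 1 Introduction

Firms in electricity and gas markets invest before demand is known, and produce afterwards, subject to constraints that clear the market. Demand is commonly described by a continuous distribution, while equilibria are computed on a finite sample. It is therefore important to know which properties of the sampled model remain valid for the model that it represents.

Luna, Sagastizábal and Solodov [13] describe such markets by a generalized Nash equilibrium problem (GNEP) in which each agent applies a risk measure to its cost. They state the model for general probability spaces and monotone convex risk measures. For finitely many scenarios and the average value-at-risk (*AVaR*), they prove that accumulation points of solutions of smoothed variational inequalities (VI) are variational equilibria [13, Theorem 2]. They deduce that an equilibrium exists when the feasible sets are convex and compact [13, Theorem 3]. We ask how far existence and approximability can be extended within their general model.

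Other existence results for stochastic and risk-averse games are given in [16, 17, 19], and a risk-averse market with three equilibria appears in [7]. For finite games the possible equilibrium sets are understood. Following the universality theorem of [4], it was shown in [11, 22] that their projections are, up to scaling, exactly the nonempty compact semialgebraic sets. For several coherent risk measures, computing approximate equilibria of finite games is PPAD-complete [6]. With a continuum of players, types or states, there are games without pure or stationary equilibria [10, 12, 18]. Undecidability is known for infinite-horizon games on graphs, when the equilibrium must satisfy payoff constraints [2, 21]. We know of no earlier undecidability result, or description of the possible equilibrium sets, for convex games of the type in [13], where uncertainty is revealed only once.

Our games have quadratic costs, strongly convex in each agent's own decision. They have bound constraints and at most two shared constraints per scenario. The uncertainty is a fair coin and a uniform number. All agents use the same spectral risk measure, whose spectrum is assumed *strictly increasing*. The games do not depend on which such measure is chosen. We prove the following.

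- The sets of equilibrium investments in $[0,1]^l$ are exactly the analytic sets, and one game with one real parameter produces all of them (Theorems 1 and 2, Corollary 1). In particular, they need not be Borel.
- For rational data, existence of a variational equilibrium is $\Sigma^1_1$-hard, and it is $\Sigma^1_1$-complete for rational mean-Gini measures (Corollary 2). Thus no criterion expressible in first-order arithmetic characterizes existence.
- Even when equilibria exist and all agree on the investment of some agent, there may be no computable sequence converging to that investment, however slowly (Corollary 3).

The results concern variational equilibria, the solution concept of [13, Theorem 3]. They do not cover *AVaR* itself, whose spectrum is a step function, but they cover its coherent smoothings described in Remark 1.

The mechanism comes from combining risk aversion with a shared constraint. When two agents with equal marginal costs must jointly meet a demand, a variational equilibrium assigns it to the agent for whom the scenario ranks as less costly. Decisions in one scenario can thus depend on the distribution of decisions in the others.

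Section 2 presents the model and the necessary background. In Section 3 we build games that enforce functional conditions on the wait-and-see variables. Section 4 characterizes the sets of equilibrium investments, and Section 5 draws the consequences for existence and approximation.

We write $[x]^+=\max\{0,x\}$ and denote by $|B|$ the Lebesgue measure of $B$. For a random variable $Y$, $F_Y$ is its distribution function and $Q_Y$ its left-continuous quantile function. A *chain* is a subset of $\mathbb R^2$ that is totally ordered by the componentwise order. A pair of random variables is *comonotone* if it lies almost surely in a chain.

## 2 Equilibrium Problems with Spectral Risk Measures

### 2.1 The Setting

Throughout, $\Omega=\{1,2\}\times[0,1]$ carries the uniform probability $\mathbb P$. We call $j$ the *class* of the scenario $\omega=(j,t)$. For functions $A$ and $B$ of $t$, the random variable $A\oplus B$ equals $A(t)$ on class 1 and $B(t)$ on class 2.

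As in [13], agent $i$ chooses an investment $z^i$ and a measurable wait-and-see decision $q^i$ to solve

$$
\begin{cases}
\min\; I^i(z^i)+\rho\big(c^i_\omega(q^i_\omega,q^{-i}_\omega)\big)\\
\text{s.t. } (z^i,q^i_\omega)\in X^i_\omega \text{ and } q_\omega \text{ satisfies the shared constraints, a.e. }\omega\in\Omega .
\end{cases}\tag{1}
$$

Let $C$ be the set of profiles $(z,q)$ that satisfy all the constraints. For bounded $Y$, let $\partial\rho(Y)$ be the set of $w\in L_1$ such that $\rho(Z)\ge\rho(Y)+\mathbb E[w(Z-Y)]$ for all bounded $Z$. A profile $(z,q)\in C$ is a *variational equilibrium* if there are $w^i\in\partial\rho(c^i(q))$ such that

$$
\sum_i\Big(\nabla I^i(z^i)(\tilde z^i-z^i)+\mathbb E\big[w^i\,\nabla_{q^i}c^i(q)\,(\tilde q^i-q^i)\big]\Big)\ge0
\quad\text{for all }(\tilde z,\tilde q)\in C. \tag{2}
$$

This is the set-valued VI of [13], written for our sample space.

**Definition 1 (Elementary games)**
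A game $\Gamma(a)$ of the form (1), with parameter $a\in[0,1]^k$, $k\ge0$, is *elementary* if the following hold.

- (E1) Each agent has one scalar decision, ranging over a compact interval with rational endpoints. It is either a wait-and-see decision, whose interval may depend on the class, or an investment. An investment enters the costs $c$ through the endogenous constraint $q^i_\omega=z^i$.
- (E2) Each class has at most two shared constraints, of the form $q^i_\omega+q^{i'}_\omega\ge1$.
- (E3) The functions $I^i$ are rational polynomials of degree at most two. The functions $c^i_\omega$ are polynomials of degree at most two in $(q_\omega,a)$, whose coefficients are, on each class, rational polynomials in $t$. The total cost $I^i+c^i_\omega$ is strongly convex in the decision of agent $i$.

When agents $1,\dots,l$ are investors, we put

$$
\mathcal Z(a):=\{(z^1,\dots,z^l):(z,q)\text{ is a variational equilibrium of }\Gamma(a)\}.
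$$

### 2.2 The Risk Measures

A *spectral* risk measure [1] has the form

$$
\rho(Y)=\int_0^1\varphi(r)\,Q_Y(r)\,dr,
$$

where the spectrum $\varphi:(0,1)\to[0,\infty)$ is nondecreasing and has integral one. We call $\rho$ *strict* if $\varphi$ is strictly increasing. The basic example is the *mean-Gini* measure, with spectrum $1-\kappa+2\kappa r$ for a risk-aversion parameter $\kappa\in(0,1]$. It equals $\mathbb E[Y]+\frac\kappa2\mathbb E|Y-Y^*|$, where $Y^*$ is an independent copy of $Y$.

*Remark 1 (Coherent smoothings of AVaR)*
The spectrum of $AVaR_\varepsilon$ is the derivative of $[r-\varepsilon]^+/(1-\varepsilon)$. Let $\sigma_\tau$ be one of the two strictly convex smoothings of $[\cdot]^+$ in [13, Table 1]. Applied to costs, as in that work, it gives a risk measure that is not coherent. Applied to ranks, it gives the spectrum

$$
\varphi_\tau(r)=\frac{\sigma_\tau'(r-\varepsilon)}{\sigma_\tau(1-\varepsilon)-\sigma_\tau(-\varepsilon)} .
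$$

The corresponding measures are coherent and strict. As $\tau\to0$ their spectra converge in $L_1$, so they tend to $AVaR_\varepsilon$ uniformly on bounded subsets of $L_\infty$. Our constructions apply for every $\tau>0$. $\square$

The next facts are essentially known; for item (iii) see [3]. We include a proof for completeness.

**Lemma 1 (Properties of strict measures)**
Let $\rho$ be strict and let $Y,Y'$ be bounded.

- (i) The set $\partial\rho(Y)$ is nonempty. It consists of those $w$ with $\mathbb E[wY]=\rho(Y)$ and $\mathbb E[wZ]\le\rho(Z)$ for all bounded $Z$. Each such $w$ has mean one and is positive a.s.
- (ii) Each $w\in\partial\rho(Y)$ equals $\varphi(F_Y(Y))$ a.s. on the event that $Y$ is a continuity point of $F_Y$.
- (iii) The number $\Delta(Y,Y'):=\rho(Y)+\rho(Y')-\rho(Y+Y')$ is nonnegative. It vanishes if and only if $(Y,Y')$ is comonotone.

*Proof* Adding constants, we may assume that $Y,Y'\ge0$. Let $U$ be uniform on $(0,1)$. Among events $B$ of probability $p$, the quantity $\mathbb E[\varphi(U)1_B]$ is maximal exactly when $B=\{U>1-p\}$ a.s. Applying this to $B=\{Y>y\}$ and integrating in $y$ gives

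$$
\mathbb E[\varphi(U)Y]\le\rho(Y),\quad\text{with equality if and only if }Y=Q_Y(U)\text{ a.s.}\tag{3}
$$

Since $\Omega$ is atomless, some uniform $U$ satisfies $Y=Q_Y(U)$; see [5, Appendix A.3]. Hence $\rho$ is sublinear and $\varphi(U)\in\partial\rho(Y)$ for this $U$. The description in (i) holds for any sublinear function. Taking $Z=\pm1$ gives $\mathbb E[w]=1$. Taking $Z=-1_B$ gives $\mathbb E[w1_B]\ge\int_0^{\mathbb P(B)}\varphi$, so $w>0$ a.s.

For (ii), write $F=F_Y$. By (i), $\mathbb E[w1_{\{Y>y\}}]\le\int_{F(y)}^1\varphi$. Both sides are right-continuous and have integral $\rho(Y)$ over $y\ge0$, so they are equal for all $y$. Let $0<F(y)<1$. For $B\subset\{Y\le y\}$, we take in (i) the indicator of $B\cup\{Y>y\}$ and obtain $\mathbb E[w1_B]\le\mathbb P(B)\varphi(F(y))$. For $B\subset\{Y>y\}$, the indicator of $\{Y>y\}\setminus B$ gives the reverse inequality. Thus, almost surely and for all such rational $y$,

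$$
w\le\varphi(F(y))\ \text{ if } Y\le y,\qquad w\ge\varphi(F(y))\ \text{ if } Y>y .
$$

Where $F$ is continuous at $Y$ we have $F(Y)=U$, which is a.s. a continuity point of $\varphi$. Letting $y$ tend to $Y$ from both sides proves (ii).

For (iii), choose $U$ with $Y+Y'=Q_{Y+Y'}(U)$. By (3), $\Delta\ge0$, with equality exactly when $Y$ and $Y'$ are a.s. nondecreasing functions of $U$. In that case the pair is comonotone. Conversely, the members of a comonotone pair are nondecreasing functions of their sum, and hence of $U$. $\square$

### 2.3 Analytic Sets

A set $A\subset\mathbb R^k$ is *analytic* if it is the projection of a closed subset of $\mathbb R^k\times\mathbb N^{\mathbb N}$. Equivalently, there are open rational boxes $V_n$, possibly empty, and finite sequences $\beta_n$ of natural numbers, such that

$$
y\in A\iff\exists\alpha\in\mathbb N^{\mathbb N}:\ y\notin V_n\text{ whenever }\beta_n\text{ is an initial segment of }\alpha. \tag{4}
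$$

The set is *effectively analytic*, or $\Sigma^1_1$, if $n\mapsto(V_n,\beta_n)$ can be chosen computable. This class is closed under finite unions and intersections, quantification over integers, and existential quantification over sequences. A set of integers is *arithmetical* if it is definable in first-order arithmetic; all decidable sets are. We use three classical facts [9, 15, 20].

- (F1) There is an effectively analytic $\mathcal U\subset[0,1]\times[0,1]^l$ whose sections $\mathcal U_a$ are exactly the analytic subsets of $[0,1]^l$.
- (F2) There is a $\Sigma^1_1$-complete set of positive integers, that is, a $\Sigma^1_1$ set to which every $\Sigma^1_1$ set of integers reduces by a computable map. It is not arithmetical.
- (F3) The set of codes of true sentences of arithmetic is not arithmetical, but both it and its complement are $\Sigma^1_1$.

We also use the Davis–Putnam–Robinson–Matiyasevich theorem [14]. It states that every recursively enumerable relation on positive integers is the projection of the set of positive integer zeros of an integer polynomial. It yields the following normal form.

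**Lemma 2 (Polynomial normal form)**
Let $A\subset[0,1]^k$ be effectively analytic. There are $p\ge2$ and a vector $P$ of integer polynomials with the following property. A point $y\in[0,1]^k$ lies in $A$ if and only if there are $\nu^1,\nu^2,\ldots\in\{1,2,\dots\}^p$ with

$$
\nu^1_1=1,\qquad \nu^{n+1}_1=\nu^n_2,\qquad P(y,\nu^n)\le0\quad\text{for all }n\ge1. \tag{5}
$$

In every such sequence, $\nu_1^n$ increases with $n$.

*Proof* Code finite sequences computably by positive integers, so that the empty sequence has code 1 and proper extensions have larger codes. Consider the following decidable relation between positive integers $\nu_1,\nu_2,r,b_1,b_1',\dots,b_k,b_k'$:

- $\nu_1$ codes a sequence $\beta$, and $\nu_2$ codes an extension of $\beta$ by one term;
- the box $\prod_i[(b_i-1)/r,(b_i'-1)/r]$ misses every $V_n$ such that $n$ is at most the length of $\beta$ and $\beta_n$ is an initial segment of $\beta$.

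Let $D$ be a polynomial representing this relation, and let $\nu$ list all its variables. Let $P\le0$ consist of $D^2\le0$ and the inequalities $b_i-1\le ry_i\le b_i'-1$.

A solution of (5) codes the initial segments of some $\alpha$, and this $\alpha$ satisfies (4). Conversely, let $\alpha$ satisfy (4). Each initial segment of $\alpha$ forbids finitely many open rational boxes, none of which contains $y$. For each of them choose a closed rational coordinate half-space that contains $y$ and misses it. Intersecting these half-spaces with $[0,1]^k$ gives the required box. $\square$

## 3 Games that Enforce Functional Conditions

In this section $\rho$ is any strict measure. We assemble games from groups of agents that share no constraint with outsiders. The set $C$ is then a product, and (2) splits into one condition per group. For wait-and-see agents, the condition holds if and only if its integrand is a.s. nonnegative for every feasible choice in the scenario. To see this, replace $q$ on an arbitrary event by a vertex of the feasible polytope.

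### 3.1 Three Components

*Free variables.* Two agents choose wait-and-see decisions $u,u'\in[0,1]$, both at cost $(u-u')^2/2$. As their weights $w$ are positive, their conditions say exactly that $u=u'$ a.s. The common value is an arbitrary measurable function. Likewise, two investors with $z,z'\in[0,1]$, investment costs $z^2/2$ and $z'^2/2$, and common cost $c=-zz'$ produce an arbitrary number $z=z'$.

*Meters.* Let $Y$ be affine in $a$ and in the decisions of other agents, and let $M$ be an integer bound for $|Y|$. An investor chooses $z\in[-M,M]$, with $I(z)=z^2/2$ and $c=(M+1-z)Y$. Since $M+1-z>0$, Lemma 1(i) gives $\mathbb E[wY]=\rho(Y)$ for all $w\in\partial\rho(c)$. The investor's condition is $(z-\rho(Y))(\tilde z-z)\ge0$ for all $\tilde z\in[-M,M]$, that is,

$$
z=\rho(Y).
$$

*Comparators.* A comparator acts on one class $j$. Two agents choose $x,x'\in[0,1]$ on that class, with the shared constraint

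$$
s:=x+x'-1\ge0 .
$$

On the other class their decisions are fixed at $x=0$, $x'=1$. Their costs are

$$
Y+es+s^2/2\qquad\text{and}\qquad Y'+es+s^2/2 .
$$

The *signals* $Y,Y'$ are affine in the decisions of agents outside the pair. The *strength* $e$ is affine in the investments. We require each signal to equal, on class $j$, the number $t$ plus a nonrandom term.

**Lemma 3 (Comparators compare ranks)**
If $e>0$, the condition of a comparator holds if and only if, a.e. on class $j$, we have $x'=1-x$ and

$$
x=1\ \text{ where }F_Y(Y)<F_{Y'}(Y'),\qquad x=0\ \text{ where }F_Y(Y)>F_{Y'}(Y'). \tag{6}
$$

If $e=0$, the condition holds whenever $x'=1-x$.

*Proof* The condition says that, a.e. on class $j$, the pair $(x,x')$ minimizes $(e+s)(w\tilde x+w'\tilde x')$ over the triangle $\tilde x,\tilde x'\le1$, $\tilde x+\tilde x'\ge1$. If $e=s=0$, there is nothing to check. If $e>0$, both coefficients are positive, which forces $s=0$. The costs then equal $Y$ and $Y'$. Distribution functions have countably many jumps, so Lemma 1(ii) applies a.e. on class $j$. It gives $w=\varphi(F_Y(Y))$ and $w'=\varphi(F_{Y'}(Y'))$ there. Since $\varphi$ is strictly increasing, minimality is equivalent to (6). $\square$

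### 3.2 A Group that Vetoes Equilibrium

We next construct six agents whose conditions can be met only when a given quantity $e\ge0$ is zero. The idea of letting a measured defect set the scale of an oscillation comes from [18]; see also [10]. There the oscillation is written into the payoffs. With polynomial data it has to be generated by the equilibrium itself, and we obtain it from a delayed feedback.

For $j=1,2$, take a comparator of strength $e$ on class $j$, and denote its first decision there by $x_j(t)$. Put

$$
b_1=x_1,\qquad b_2=1-x_2,\qquad x=x_1\oplus x_2 .
$$

A fifth agent chooses a wait-and-see decision $v\in[0,1]$ at cost $(v-2x+1)^2/2$. The sixth is a meter for $x-v$, with investment $m$. The signals of comparator $j$ are as follows.

| Signal | On class $j$ | On class $3-j$ |
|---|---|---|
| $Y_j$ | $t-m$ | $t+1-b_{3-j}(t)$ |
| $Y_j'$ | $t$ | $2t$ |

**Proposition 1 (Veto)**
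The conditions of these six agents have a solution if $e=0$, and have none if $e>0$.

*Proof* For $e=0$, take $x_j=0$, $x_j'=1$, $v=0$ and $m=0$.

Let $e>0$, and suppose that there is a solution. The fifth agent chooses $v=[2x-1]^+$, so $m=\rho(\min\{x,1-x\})$. Hence $m\ge0$, and

$$
m=0\iff x_1,x_2\in\{0,1\}\text{ a.e.}\tag{7}
$$

For $t\in[0,1]$, the table gives $F_{Y'_j}(t)=3t/4$ and

$$
F_{Y_j}(t-m)=\frac t2+\frac12\big|\{r\in[0,1]:r+1-b_{3-j}(r)\le t-m\}\big| .
$$

The last set is contained in $[0,[t-m]^+]$. If $b_{3-j}\in\{0,1\}$ a.e. on that interval, it follows that

$$
4\big(F_{Y_j}(t-m)-F_{Y_j'}(t)\big)=H_j(t):=2\int_0^{[t-m]^+}b_{3-j}(r)\,dr-t. \tag{8}
$$

We shall use that the derivative of a Lipschitz function vanishes a.e. on its zero set.

Suppose first that $m>0$. We show by induction on $n$ that $x_1,x_2\in\{0,1\}$ a.e. on $J_n=[0,\min\{1,nm\}]$. This is trivial for $n=0$. If it holds on $J_n$, then (8) holds on $J_{n+1}$, and $|H_j'|=1$ a.e. there. Thus $H_j\ne0$ a.e. on $J_{n+1}$, and (6) completes the induction step. For large $n$ we have $J_n=[0,1]$, which contradicts (7).

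Suppose now that $m=0$. By (7), formula (8) holds on $[0,1]$, and $H_j'=2b_{3-j}-1=\pm1$ a.e. Again $H_j\ne0$ a.e., so (6) shows that $x_j$ is a.e. the indicator of $\{H_j<0\}$. Therefore

$$
H_1'=\operatorname{sgn}H_2,\qquad H_2'=-\operatorname{sgn}H_1\qquad\text{a.e.}
$$

The Lipschitz function $|H_1|+|H_2|$ then has derivative zero a.e. It vanishes at $t=0$, so $H_1=H_2=0$ identically. This is a contradiction. $\square$

With $e=1$, this is already an explicit elementary game with six agents that has no variational equilibrium for any strict measure.

### 3.3 Systems of Functional Conditions

The *completed graph* of a nondecreasing $g:[0,1]\to[0,1]$ is the chain

$$
G(g):=\{(u,u')\in[0,1]^2:\ g(u-)\le u'\le g(u+)\},
$$

where $g(0-):=0$ and $g(1+):=1$.

A *system* has an input vector with components in $[0,1]$, finitely many Borel *unknowns* $u:[0,1]\to[0,1]$, and finitely many nondecreasing *tables* $g:[0,1]\to[0,1]$. It imposes finitely many conditions of the following types.

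- (L) $A=0$ for a.e. $t$, where $A$ is a rational affine function of $t$, the input, and the values of the unknowns at $t$.
- (G) $(u(t),u'(t))\in G(g)$ for a.e. $t$, where $u,u'$ are unknowns, and $g$ is a table or the function $t\mapsto t^2$.
- (D) Two unknowns have the same distribution.

We allow at most one condition (D), and assume that every table occurs in some condition. The system is *solvable* for an input if some choice of unknowns and tables satisfies all the conditions.

Systems can express every rational polynomial equation or weak inequality in $t$, the input and the values of the unknowns. Indeed, (G) provides squares. Products follow from $uu'=2(\frac{u+u'}2)^2-\frac12(u^2+u'^2)$, and inequalities from scaled slack unknowns.

**Proposition 2 (Games realize systems)**
For every system with input $(a,y)\in[0,1]^k\times[0,1]^l$ there is an elementary game $\Gamma(a)$ such that, for every strict $\rho$ and every $a$,

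$$
\mathcal Z(a)=\{y\in[0,1]^l:\text{ the system is solvable for }(a,y)\}.
$$

*Proof* Take $l$ free investments to represent $y$, numbering the agents so that $y=(z^1,\dots,z^l)$. Take a free wait-and-see variable for each table and each unknown. We read tables on class 1 and unknowns on class 2, and ignore the remaining values. To each condition we attach a pair of random variables.

For (L), the pair is $(B,-B)$ with $B=0\oplus A$. Such a pair is comonotone exactly when $B$ is a.s. constant, which here means that $A=0$ a.e.

For (G), the pair is $(t\oplus u,\ g\oplus u')$. If it lies a.s. in a chain, then $g$ is nondecreasing on a set of full measure, so it agrees a.e. with a table. Almost every value of $(u,u')$ is comparable with all the points $(t,g(t))$ over that set, and hence lies in $G(g)$. Conversely, if $g$ is nondecreasing and (G) holds, the pair lies a.s. in the chain $G(g)$.

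For (D), with unknowns $u$ and $u'$, add a comparator of strength 1 on class 1, with signals $t\oplus u$ and $t\oplus u'$. Let $x$ be its first decision. The two ranks in (6) are $(t+F_u(t))/2$ and $(t+F_{u'}(t))/2$. Thus $x\equiv1/2$ satisfies (6) if and only if $u$ and $u'$ have the same distribution. We attach the pair $(B,-B)$ with $B=(x-\frac12)\oplus0$.

For each attached pair $(Y,Y')$, add meters for $Y$, $Y'$ and $Y+Y'$. Let $e$ be the linear form in their investments that equals $\sum\Delta(Y,Y')$ when the meters' conditions hold. Finally, add the group of Section 3.2 with this strength. The resulting game is elementary and does not depend on $\rho$.

At a variational equilibrium we have $e\ge0$ by Lemma 1(iii), and so $e=0$ by Proposition 1. All the attached pairs are therefore comonotone, and the free variables solve the system. Conversely, given a solution of the system, assign it to the free variables, set $x=x'=1/2$ on class 1 in the comparator for (D), and give the meters their values. Then $e=0$, and Proposition 1 completes the profile to a variational equilibrium. $\square$

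## 4 The Sets of Equilibrium Investments

### 4.1 Encoding a Sequence of Integers

We shall store the reciprocals of the components of $\nu^n$ in (5) on the interval

$$
T_n=\Big(\frac1{n+1},\frac1n\Big).
$$

The map $\theta(t)=t/(1+t)$ is a diffeomorphism of $T_n$ onto $T_{n+1}$, so it links consecutive terms. Infinite branches are a standard source of $\Sigma^1_1$-hardness; see [8]. The difficulty here is that our pointwise conditions are closed, while the reciprocals must be positive with no bound known in advance. The next lemma obtains strict positivity from condition (D).

**Lemma 4 (Strict positivity)**
Consider Borel functions $d:[0,1]\to[0,1]$ and $\xi:[0,1]\to\{-1,1\}$ such that, for uniform $t$,

$$
\xi(t)\,t+d(t)\ \text{ and }\ -\xi(t)\,t\ \text{ have the same distribution.}\tag{9}
$$

- (i) If (9) holds, then $d>0$ a.e.
- (ii) For any positive numbers $\delta_n$, there is a solution of (9) with $d\le\delta_n$ on $T_n$ for all $n$.

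*Proof* Let $W=\{r\in[-1,1]\setminus\{0\}:\xi(|r|)=\operatorname{sgn}r\}$. For $t>0$ we have $\xi(t)t\in W$ and $-\xi(t)t\notin W$. Hence

$$
|\{d=0\}|\le|\{\xi t+d\in W\}|=|\{-\xi t\in W\}|=0 .
$$

For (ii), cut $T_n$ into an even number of equal pieces of length at most $\delta_n$, and let $d$ equal that length on $T_n$. Let $\xi$ alternate on the pieces, starting with $+1$ on the left. The map $S(t)=t+\xi(t)d(t)$ exchanges neighbouring pieces, so it preserves Lebesgue measure and reverses the sign of $\xi$ a.e. Thus $-\xi(S(t))S(t)=\xi(t)t+d(t)$ a.e., which proves (9). $\square$

**Proposition 3 (Systems define all effectively analytic sets)**
For every effectively analytic $A\subset[0,1]^k$ there is a system that is solvable exactly for the inputs $y\in A$.

*Proof* Take $p$ and $P$ from Lemma 2, and let $N$ bound the degree of $P$. The system has tables $g,\hat g$ and unknowns $\vartheta,h,h',d,\xi,f_1,\dots,f_p$. Its conditions are (9) and, for a.e. $t$,

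$$
\vartheta(1+t)=t,\qquad \xi^2=1, \tag{10}
$$

$$
(t,h)\in G(g),\quad(\vartheta,h')\in G(g),\quad h'(1+h)=h,\quad(2t-1)(2h-1)^2\le0, \tag{11}
$$

$$
(f_i,f_i)\in G(g),\qquad d\le f_i,\qquad i=1,\dots,p, \tag{12}
$$

$$
(t,f_1)\in G(\hat g),\qquad(\vartheta,f_2)\in G(\hat g),\qquad(2t-1)(1-f_1)\le0, \tag{13}
$$

$$
(f_1\cdots f_p)^N\,P(y,1/f_1,\dots,1/f_p)\le0. \tag{14}
$$

The left side of (14) is a vector of polynomials. These conditions take the form of Section 3.3 once we add auxiliary unknowns, write $\xi=2u-1$, and apply $r\mapsto(r+1)/3$ to both variables in (9).

Suppose that the system is solvable. By (10), $\vartheta=\theta(t)$. Tables have countably many jumps, so (11) gives $h=g$ and $h'=g\circ\theta$ a.e. It follows that $g=1/2$ a.e. on $T_1$, and that $g\circ\theta=g/(1+g)$ a.e. By induction and monotonicity,

$$
g=\frac1{n+1}\quad\text{on }T_n,\qquad n\ge1. \tag{15}
$$

The completed graph of this staircase meets the diagonal exactly at the points with coordinate in $\{0,1,\frac12,\frac13,\dots\}$. By (12) and Lemma 4(i), each $1/f_i(t)$ is therefore a positive integer for a.e. $t$. Similarly, (13) gives $f_2=f_1\circ\theta$ a.e., and $f_1=1$ a.e. on $T_1$.

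Preimages of null sets under $\theta$ are null. We can thus choose $t_1\in T_1$ so that these relations and (14) hold along the whole orbit $t_{n+1}=\theta(t_n)$. The integers $\nu^n_i=1/f_i(t_n)$ satisfy (5), so $y\in A$.

Conversely, let $(\nu^n)$ satisfy (5). Put $f_i=1/\nu_i^n$ on $T_n$. Since $\nu^n_1$ increases with $n$, the function $f_1$ extends to a table $\hat g$. Define $g$ by (15), and put $\vartheta=\theta$, $h=g$ and $h'=g\circ\theta$. Take $d$ and $\xi$ from Lemma 4(ii), with $\delta_n=\min_i1/\nu_i^n$. Then (9)–(14) hold. $\square$

### 4.2 Universality and its Converse

**Theorem 1 (Universality)**
Let $A\subset[0,1]^k\times[0,1]^l$ be effectively analytic. There is an elementary game $\Gamma(a)$ such that, for every strict spectral risk measure and every $a\in[0,1]^k$,

$$
\mathcal Z(a)=\{y:(a,y)\in A\}.
$$

*Proof* Apply Proposition 2 to the system given by Proposition 3. $\square$

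The next result shows that Theorem 1 cannot be extended to a larger class of sets.

**Theorem 2 (Upper bound)**
For an elementary game $\Gamma(a)$, let $A=\{(a,y):y\in\mathcal Z(a)\}$.

- (i) For any spectral risk measure, $A$ is analytic.
- (ii) For a mean-Gini measure with rational $\kappa$, the set $A$ is effectively analytic, and a representation (4) can be computed from the data of the game.

*Proof* Give $q$ and $w$ the $L_1$ metric. As decisions are bounded, convergence of $(a,z,q)$ implies bounded convergence in probability of the costs and their gradients. The quantile functions of the costs then converge boundedly a.e., so their risks converge. If $w$ also converges, the subgradient inequalities and (2) pass to the limit. Hence the tuples $(a,z,q,w)$ that describe variational equilibria form a closed subset of a complete separable metric space. Its projection $A$ is analytic.

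For (ii), we may assume $C\neq\emptyset$, which linear programming decides. The measure $\rho$ is 2-Lipschitz in $L_1$, and Lemma 1(i) gives $0\le w^i\le2$. Let $\mathcal X$ be the complete space of tuples with $a\in[0,1]^k$, $(z,q)\in C$ and $0\le w^i\le2$. Call a tuple *simple* if all its values are rational and $q,w$ are dyadic step functions on each class. Simple tuples can be enumerated. They are dense in $\mathcal X$, because the constraints are rational, polyhedral and independent of $t$.

By Lemma 1(i) and density, the equilibrium tuples are defined in $\mathcal X$ by a computable list of inequalities $\psi_r\le0$:

- inequality (2) for each simple $(\tilde z,\tilde q)\in C$;
- $\mathbb E[w^iZ]\le\rho(Z)$ for each $i$ and each rational dyadic step function $Z$;
- $\rho(c^i(q))\le\mathbb E[w^ic^i(q)]$ for each $i$.

Each $\psi_r$ has a computable Lipschitz bound $L_r$ on $\mathcal X$, and can be evaluated to any precision at simple tuples. Consequently, $(a,y)\in A$ if and only if there is a sequence of simple tuples $\zeta_n$ such that, for all $n$ and $r$,

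$$
\operatorname{dist}(\zeta_n,\zeta_{n+1})\le2^{-n},\qquad\psi_r(\zeta_n)\le L_r2^{1-n},\qquad\|(a_n,y_n)-(a,y)\|_\infty\le2^{1-n}.
$$

Here $a_n$ and $y_n$ are the parameter and the first $l$ investments in $\zeta_n$. A violation of one of these inequalities can be certified from finitely many terms and an open rational box around $(a,y)$. Enumerating the certificates gives (4). $\square$

**Corollary 1 (One game for all analytic sets)**
For each $l\ge1$ there is an elementary game $\Gamma(a)$, $a\in[0,1]$, whose sets $\mathcal Z(a)$ are, for every strict measure, exactly the analytic subsets of $[0,1]^l$. There is also an elementary game without parameter whose set of equilibrium investments is not Borel for any strict measure.

*Proof* Apply Theorem 1 to the set $\mathcal U$ of (F1). For the second assertion take $l=1$, and apply Theorem 1 to $\{y:(y,y)\in\mathcal U\}$. The complement of this set differs from every section of $\mathcal U$. It is therefore not analytic, and hence not Borel. $\square$

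By contrast, a spectral measure on a finite sample space is polyhedral. The variational equilibria of any finite sample of these games therefore form a compact semialgebraic set. It is nonempty by Kakutani's theorem.

## 5 Consequences for Existence and Approximation

We first consider possible replacements for the existence theorem of [13].

**Corollary 2 (Complexity of existence)**
There is one elementary game $\Gamma(a)$, $a\in[0,1]$, such that for every strict measure the set

$$
\{n\ge1:\ \Gamma(1/n)\text{ has a variational equilibrium}\}
$$

is $\Sigma^1_1$-complete. For a mean-Gini measure with rational $\kappa\in(0,1]$, deciding whether a given elementary game without parameter has a variational equilibrium is $\Sigma^1_1$-complete.

*Proof* Take a complete set $W$ from (F2), and apply Theorem 1 to $\{1/n:n\in W\}\times[0,1]$. Each $\Gamma(1/n)$ is an elementary game without parameter, so this also proves hardness in the second assertion. Membership in $\Sigma^1_1$ follows from Theorem 2(ii). $\square$

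Hardness thus holds for a fixed number of agents and for arbitrarily small positive risk aversion. It excludes more than decision algorithms. Suppose that we compute from the data any sequence of rational vectors, for instance approximate investments and residuals of sampled and smoothed VIs. That the sequence is bounded, converges, or has a subsequence tending to zero is an arithmetical statement about the data. By (F2), no test of this kind is equivalent to existence.

Assuming existence does not restore approximability.

**Corollary 3 (No convergent approximation scheme)**
There are an elementary game without parameter and a number $r^*\in[0,1]$ with the following properties. For every strict measure the game has variational equilibria, and $z^1=r^*$ in all of them. No computable sequence of rational numbers converges to $r^*$.

*Proof* Let $\mathcal T$ be the set of positive integers in (F3), and put $r^*=\sum_{n\in\mathcal T}3^{-n}$. A number $y$ equals $r^*$ if and only if there is a set $S$ of positive integers with $y=\sum_{n\in S}3^{-n}$ such that every $n$ lies either in both $S$ and $\mathcal T$ or in both complements. Hence $\{r^*\}$ is effectively analytic, and Theorem 1 provides the game. If $r^*$ were the limit of a computable sequence, its ternary digits would be arithmetical, contrary to (F3). $\square$

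For this game, no algorithm generates investments in $[0,1]$ all of whose accumulation points are equilibrium investments of agent 1. The guarantee that [13, Theorem 2] gives for investments therefore has no computable counterpart here, whatever sampling, smoothing or decomposition is used.

*Remark 2 (On selections)*
It is observed in [13, Sec. 2.4] that a two-stage formulation with shared constraints needs a rule for selecting among second-stage solutions. If the lower level is itself a game of our class, a Borel rule need not exist. Indeed, some Borel set $B\subset[0,1]^2$ has all its vertical sections nonempty and contains the graph of no Borel function on $[0,1]$; see [9, Sec. 18]. By (F1) and Theorem 1, there are an elementary game $\Gamma(a_0,a)$ and a fixed real $a_0$ with $\mathcal Z(a_0,a)=B_a$ for all $a$. A variational equilibrium then exists for every $a$, but no Borel function of $a$ selects an equilibrium investment. $\square$

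*Remark 3 (On the scope of the results)*
The constructions rely on exact equalities, and we do not claim that their behaviour survives perturbations of the data. The costs are convex in each agent's own decision, but no monotonicity is imposed on the VI. Proposition 1 uses the variational form of the equilibrium in an essential way. Our results therefore do not settle the corresponding questions for arbitrary generalized Nash equilibria, or for the mixed complementarity model of [13]. $\square$
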